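# Threshold Saturation for Coupled Vector Systems With and Without a Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze spatial coupling of monotone vector recursions that need not admit a potential function, and we allow the coupling matrix to be arbitrary. For every continuous monotone recursion whose zero fixed point is attracting, we show that the least termination loss needed for decoding is the limit of the values of explicit finite linear programs. This characterizes the best threshold over all couplings. We then consider analytic, irreducible, bistable recursions whose decoding front spans the message space of each edge type, which is automatic for scalar messages. We prove that the threshold between the advance and the retreat of the decoded state is independent of the coupling if and only if a potential function exists at that threshold. We finally show that the Gaussian-window chain is strictly suboptimal for counter braids of flow degree at least three, and we give a recursion for which all lattice couplings are suboptimal. All results concern density evolution, and the couplings we construct are very large.

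## I. Introduction

Spatial coupling raises the belief propagation (BP) threshold of a low-density parity-check (LDPC) ensemble to the maximum a posteriori threshold of the uncoupled ensemble [1]. The most flexible proof of this threshold saturation uses a potential function for the density evolution (DE) [2], [3]. The method has been carried over to general binary symmetric channels [4] and to symmetric channels over finite fields [5]. For scalar recursions a potential always exists, and the limiting threshold does not depend on the shape of the coupling window [6]. Non-uniform windows [7] and multidimensional lattices [8] have also been studied, for systems that have a potential.

For vector recursions, the existence of a potential is a real restriction. Graell i Amat, Andriyanova and Piemontese [9] showed that the diagonal form used in [3] does not exist for nonbinary LDPC codes. They replaced it by a non-diagonal matrix $D$ and reduced its existence to a system of linear equations (see also [10]). This leaves two questions. What can coupling achieve when these equations have no solution? And is a solution needed for threshold saturation, or only for its proof? Such questions arise in practice: coupling improves counter braids [11], but they do not reach the threshold predicted by a scalar potential [12]. To our knowledge, the existing general saturation theorems for vector recursions all assume a potential.

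In this paper, we address both questions. Theorem 1 characterizes the best coupling of any monotone system with an attracting zero fixed point. Its proof shows that any decoding order that is consistent on each edge separately can be realized by a coupling, with vanishing additional loss. Theorem 2 is a converse to the potential function method. For analytic, irreducible, bistable systems with a nondegenerate front, the threshold is independent of the coupling, in a sense made precise in Section IV, exactly when a potential exists at that threshold. In particular, the constant matrix $D$, which is an ansatz in [3], [9], is derived from the behavior of the coupled systems. Section V gives two examples.

Some ingredients are known. The front construction in Lemma 2 follows standard ideas for bistable waves [13], [14], and Lemma 5 uses a form of the coupled potential of [3]. Random sequences like those in Lemma 1 are known from problems on guessing the rank of a number, and we claim no novelty for that lemma. Theorem 2 has an analogue in physics, where irreversible dynamics can sustain phase coexistence over a whole range of parameters [15].

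### A. Notation and Some Definitions

Vectors are rows, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors, including strict ones, hold in every component. The Jacobian $f'$ is arranged so that $f(y+h)=f(y)+hf'(y)+o(h)$. We write $*$ for convolution, $t^+=\max(t,0)$, and a dot for the derivative along a curve.

The coordinates $1,\dots,m$ are partitioned into *edge types* $e$, and $x^e$ is the corresponding subvector of $x$. The term *block-diagonal* refers to this partition. A nonbinary LDPC ensemble has one edge type of dimension $m$. In a multi-edge-type binary erasure system, each coordinate is its own edge type.

## II. Density Evolution for Uncoupled and Arbitrarily Coupled Systems

### A. The Uncoupled System

**Definition 1.** A *system* is a pair of continuous nondecreasing maps $f,g:[0,1]^m\to[0,1]^m$ with $f(0)=g(0)=0$. Its DE map acts on $Z=(y,x)$ by
$$T(Z)=(g(x),f(y)).$$
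We require that zero is attracting, i.e., $T^n(a\mathbf 1)\to0$ for some fixed $a\in(0,1)$. The largest fixed point of $T$ is denoted by $z=(z_y,z_x)$.

Here $y$ and $x$ are the inputs of the variable nodes and the check nodes, respectively.

**Definition 2.** A differentiable system has a *potential function* if there are a nonzero block-diagonal matrix $D$ and scalar functions $F,G$, vanishing at $0$, with gradients $f(y)D$ and $g(x)D^{\mathsf T}$. The potential is
$$U(Z)=xDy^{\mathsf T}-F(y)-G(x).$$

For symmetric $D$ and $y=g(x)$, this is the function used in [9]. For smooth maps, $F$ and $G$ exist if and only if the matrices
$$R_f=f'D-(f'D)^{\mathsf T},\qquad R_g=g'D^{\mathsf T}-(g'D^{\mathsf T})^{\mathsf T}$$
vanish identically. This is a system of linear equations in $D$.

### B. The Coupled System

**Definition 3.** A *coupling* consists of finitely many variable positions $i$ and check positions $j$, with positive probability weights $\mu_i$ and $\nu_j$, and a nonnegative matrix $\pi_e$ for each edge type, such that
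$$\sum_j\pi_e(i,j)\le\mu_i,\qquad \sum_i\pi_e(i,j)\le\nu_j.\tag{1}$$
Its *loss* is $\delta=\max_e\big(1-\sum_{i,j}\pi_e(i,j)\big)$. Its fixed-point DE equations are
$$y_i^e=\frac1{\mu_i}\sum_j\pi_e(i,j)\,g(x_j)^e,\qquad x_j^e=\frac1{\nu_j}\sum_i\pi_e(i,j)\,f(y_i)^e.\tag{2}$$

The missing edges carry perfect messages, so $\delta$ measures the cost of termination. The usual chain of length $L$ and width $w$ is obtained by padding the band matrix $A$ of [3], [9] with zero rows and taking uniform weights and $\pi_e=A/(L+w-1)$. Its loss is $(w-1)/(L+w-1)$.

**Definition 4.** A coupling *decodes* if $0$ is the only solution of (2), or equivalently if DE started from $\mathbf 1$ converges to $0$. Let $\theta$ be the infimum of the losses of all couplings that decode. The system is *decodable* if $\theta=0$.

Let $\bar Z$ be the componentwise maximum, over all positions, of a solution of (2). Then $\bar Z\le T(\bar Z)$. Iterating this inequality gives
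$$\bar Z\le z,\qquad\text{and}\qquad \bar Z=0\ \text{ whenever }\ \bar Z\le a\mathbf 1.\tag{3}$$

## III. Schedules and the Optimal Coupled Threshold

In a schedule, every node lowers its state in $K$ steps, and every edge specifies how the steps of its two endpoints are interleaved. The interleavings on different edges need not come from a common clock.

A *word* $w$ is an arrangement of $K$ letters V and $K$ letters C. Let $C_w(k)$ be the number of C's before the $k$th V, and let $V_w(k)$ be the number of V's before the $k$th C.

**Definition 5.** A *schedule* consists of finitely many variable classes $i$ and check classes $j$, with probability weights $\mu_i,\nu_j$, and of the following data.

1. Each class has a nonincreasing path $y_i(0),\dots,y_i(K)$ or $x_j(0),\dots,x_j(K)$ in $[0,1]^m$. The paths satisfy $y_i(0)\ge z_y$, $x_j(0)\ge z_x$ and $y_i(K),x_j(K)\le a\mathbf 1$.
2. There are numbers $\pi_e(i,j,w)\ge0$ whose sums over $w$ satisfy (1), such that for all $i,j,e$ and $1\le k\le K$,
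$$\begin{aligned}\sum_{j,w}\pi_e(i,j,w)\,g\big(x_j(C_w(k))\big)^e&\le\mu_i\,y_i(k)^e,\\ \sum_{i,w}\pi_e(i,j,w)\,f\big(y_i(V_w(k))\big)^e&\le\nu_j\,x_j(k)^e.\end{aligned}\tag{4}$$

The loss of the schedule is $\max_e\big(1-\sum_{i,j,w}\pi_e(i,j,w)\big)$.

For $n\ge1/a$, take $K=mn$. On each side, take one class for every nonincreasing path in $\{0,\frac1n,\dots,1\}^m$ that starts at $\mathbf 1$ and ends at or below $a\mathbf 1$. The constraints are linear in $(\mu,\nu,\pi)$, so the least loss $\lambda_n(f,g)$ is the value of a finite linear program. Its size is bounded in terms of $m$ and $n$ alone. Put $f_n(y)=f((y-\frac1n\mathbf 1)^+)$, and define $g_n$ in the same way.

**Theorem 1.** *For every system, $\theta$ equals the infimum of the losses of all schedules. Moreover,*
$$\lambda_n(f_n,g_n)\le\theta\le\lambda_n(f,g),\qquad \lim_{n\to\infty}\lambda_n(f,g)=\theta.$$

Thus, for a family of systems, the best threshold over all couplings is the supremum of the parameters at which $\lambda_n\to0$. The proof uses the following lemma to supply a common clock.

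**Lemma 1.** *For all $N\ge1$ and $\eta>0$ there is a finitely supported random sequence of positive integers $\xi_1<\dots<\xi_N$ such that any two subsequences of equal length have laws within total variation distance $\eta$.*

*Proof.* The case $N=1$ is trivial. Suppose $Y_1<\dots<Y_{N-1}$ has the property with $\eta/2$, and let $Y_{\max}$ bound its entries. Given $Y$, let $\Delta_l$ be independent and uniform on $\{1,\dots,B^{Y_l}\}$. Let $\xi_1$ be independent and uniform on $\{1,\dots,M\}$, and put $\xi_{l+1}=\xi_l+\Delta_l$.

Describe the subsequence with indices $l_1<\dots<l_k$ by its first term and its successive differences. Each difference is a sum of consecutive $\Delta$'s. Condition on $Y$ and on all $\Delta$'s except the last one in each sum. The description is then a deterministic translate of
$$(\xi_1,\Delta_{l_2-1},\dots,\Delta_{l_k-1}).\tag{5}$$
The first coordinate is shifted by at most $NB^{Y_{\max}}$. A coordinate that is uniform on $B^{Y_l}$ values is shifted by at most $NB^{Y_l-1}$. The translation therefore changes the law by at most $NB^{Y_{\max}}/M+N^2/B$, which is below $\eta/4$ if we take $B$ and then $M$ large.

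The law of (5) is obtained from that of $(Y_{l_2-1},\dots,Y_{l_k-1})$ by a Markov kernel that does not depend on the indices. Two subsequences of equal length are thus within $\eta/4+\eta/2+\eta/4$ of each other. ∎

*Proof of Theorem 1.* We first turn a schedule of loss $\delta$ into a coupling. Discard the classes of weight zero. Apply Lemma 1 with $N=2K$, and let $P$ be the law of $(\xi_1,\dots,\xi_K)$. A word $w$ splits $\xi$ into the subsequence $\sigma$ at its V's and the subsequence $\tau$ at its C's. Let $Q_w$ be the law of $(\sigma,\tau)$, with marginals $Q_w^1,Q_w^2$. On its support, set
$$\tilde Q_w(\sigma,\tau)=Q_w(\sigma,\tau)\min\Big\{1,\frac{P(\sigma)}{Q^1_w(\sigma)}\Big\}\min\Big\{1,\frac{P(\tau)}{Q^2_w(\tau)}\Big\}.$$
Both marginals of $\tilde Q_w$ are at most $P$, and its total mass is at least $1-2\eta$.

Take positions $(i,\sigma)$ and $(j,\tau)$, with weights $\mu_iP(\sigma)$ and $\nu_jP(\tau)$, and the matrices
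$$\pi_e\big((i,\sigma),(j,\tau)\big)=\sum_w\pi_e(i,j,w)\,\tilde Q_w(\sigma,\tau).$$
This is a coupling of loss at most $\delta+2\eta$. We claim that every solution of (2) satisfies
$$y_{(i,\sigma)}\le y_i(k),\qquad x_{(j,\tau)}\le x_j(k),\qquad 0\le k\le K.$$
For $k=0$ this follows from (3). For $k\ge1$ we prove both inequalities together, by induction on the integer $\sigma_k$ or $\tau_k$. Suppose $\tilde Q_w(\sigma,\tau)>0$, and let $l=C_w(k)$. Then either $l=0$ or $\tau_l<\sigma_k$, so $x_{(j,\tau)}\le x_j(l)$. Since $\sum_\tau\tilde Q_w(\sigma,\tau)\le P(\sigma)$, equations (2) and (4) give $y_{(i,\sigma)}\le y_i(k)$. The check side is identical. Taking $k=K$ and using (3), we see that the coupling decodes. Hence $\theta$ is at most the loss of any schedule, and in particular $\theta\le\lambda_n(f,g)$.

Conversely, take a decoding coupling of loss $\delta$. Run DE from $\mathbf 1$, updating variables and checks alternately, until all states are at most $1/n$. Round the states up to the grid. Each rounded trajectory changes at most $mn$ times. Take these changes as its steps, and pad it with repetitions performed after the end of the run. Give each pair of positions the word that lists their steps chronologically. The maps $f_n,g_n$ at the rounded states are at most $f,g$ at the true states, so (4) holds for $(f_n,g_n)$. Merging the positions that share a path preserves (4). This gives $\lambda_n(f_n,g_n)\le\theta$.

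Finally, stop the same run once all states are at most $a$. Multiply $\pi_e$ by $1-\eta$, and replace each updated coordinate $t$ by $(1-\eta)t$, rounded up to the grid. Only finitely many values $t$ occur, so for large $n$ each new value lies in $[(1-\eta)t,t]$. The preceding construction now gives (4) for $(f,g)$ itself. Hence $\limsup_n\lambda_n(f,g)\le\delta+\eta$, which proves the remaining assertions. ∎

## IV. Necessity and Sufficiency of the Potential Function

Consider a family $(f(\cdot\,;\varepsilon),g)$, with $\varepsilon$ in an open interval $I$. A fixed point is called *stable* or *unstable* if the spectral radius of $T'$ there is less than or greater than $1$, respectively. We make three assumptions.

* **(H1)** The maps are real-analytic on a neighborhood of the cube, and $f,f'$ are jointly continuous in $(y,\varepsilon)$. For $\varepsilon<\varepsilon'$ there is $c>0$ with $f(\cdot\,;\varepsilon')\ge(1+c)f(\cdot\,;\varepsilon)$.
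* **(H2)** On the open cube, $T'$ is irreducible, and each of its entries is either identically zero or everywhere positive.
* **(H3)** For every $\varepsilon\in I$, the fixed points $0$ and $z(\varepsilon)\ne0$ are stable, and all other fixed points are unstable. All nonzero fixed points lie in the open cube.

A stable fixed point persists under small perturbations, with a basin of uniform size. Hence $z(\varepsilon)$ is continuous, and $a$ can be chosen locally uniformly in $\varepsilon$.

In a chain, the threshold separates the parameters at which the decoded state advances from those at which it retreats. We need both notions for general couplings.

**Definition 6.** The system is *vulnerable* if there are couplings of arbitrarily small loss for which DE, started from $0$ and with the missing edges carrying the messages of the failure state $z$, converges to $z$ at every position. Let
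$$\varepsilon^+=\sup\{\varepsilon\in I:\text{decodable}\},\qquad \varepsilon^-=\inf\{\varepsilon\in I:\text{vulnerable}\}.$$
The threshold is *independent of the coupling* if $\varepsilon^-=\varepsilon^+$.

Vulnerability is the same as decodability of the *reflected system* $Z\mapsto z-T(z-Z)$ on the box $[0,z]$, which can be rescaled to the unit cube.

Our reference coupling is the continuum chain whose window is the standard Gaussian density $\omega$, with distribution function $\Omega$. Its threshold $\varepsilon_0$ is the infimum of the $\varepsilon\in I$ for which
$$Z=1_{[0,\infty)}\cdot\big(\omega*T(Z)\big)\tag{6}$$
has a nonzero solution. We assume that $\varepsilon_0\in I$. Unless another parameter is indicated, $f$, $T$ and $z$ are taken at $\varepsilon_0$.

**Lemma 2.** *There is a smooth front $Z(s)=(y(s),x(s))$, $s\in\mathbb R$, with*
$$Z=\omega*T(Z),\qquad \dot Z>0,\qquad Z(-\infty)=0,\qquad Z(\infty)=z.$$

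The proof is given below. Fix such a front. We call it *nondegenerate* if, for each edge type $e$, the coordinates of $y^e$ are linearly independent functions of $s$, and so are those of $x^e$. This is automatic when every edge type has dimension one. We can now state the main result.

**Theorem 2.** *Assume (H1)–(H3), $\varepsilon_0\in I$, and that the front is nondegenerate. Then $\varepsilon^-\le\varepsilon_0\le\varepsilon^+$, and the following assertions hold.*

1. *$\varepsilon^-=\varepsilon^+$ if and only if the system at $\varepsilon_0$ has a potential function.*
2. *If no nonzero block-diagonal $D$ satisfies*
$$\dot y(s)R_f(y(s))=0,\qquad \dot x(s)R_g(x(s))=0\qquad\text{for all }s,\tag{7}$$
*then $\varepsilon^-<\varepsilon_0<\varepsilon^+$.*

### A. The Front and Its Linearization

*Proof of Lemma 2.* For $\varepsilon>\varepsilon_0$, iterating (6) from $\mathbf 1$ gives its largest solution $Z_\varepsilon$. It is nonzero and nondecreasing, and it is Lipschitz on $[0,\infty)$, uniformly in $\varepsilon$. Choose $b>0$ below the norms of all nonzero fixed points for $\varepsilon$ near $\varepsilon_0$. Let $s_\varepsilon$ be the first point at which $\|Z_\varepsilon\|\ge b$. Let $\varepsilon\downarrow\varepsilon_0$ along a subsequence. If $s_\varepsilon\to\infty$, the translates $Z_\varepsilon(\cdot+s_\varepsilon)$ converge to a solution of $Z=\omega*T(Z)$ with $\|Z(0)\|=b$. If $s_\varepsilon$ stays bounded, $Z_\varepsilon$ converges to a nonzero solution $Z$ of (6). In both cases $Z$ increases from $0$ to a nonzero fixed point $p$, and $Z\le\omega*T(Z)$, with equality on $[0,\infty)$. Of (H3), we have so far used only the stability of $0$.

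Suppose that $p$ is unstable. Let $\ell>0$ be a Perron column vector of $T'(p)$, and put $q(s)=(p-Z(s))\ell$, which is positive. There is $\lambda>1$ such that $(p-T(Z(s)))\ell\ge\lambda q(s)$ for all large $s$. Hence $q\ge\lambda\,\omega*(q1_J)$ on arbitrarily long intervals $J$. Convolution with $\omega$, restricted to $J$, has a positive top eigenfunction whose eigenvalue tends to $1$ as $|J|\to\infty$. Pairing with it gives a contradiction. Thus $p=z$.

It remains to exclude the second case. In that case put $Z_1=\omega*T(Z)$ and $Z_2=\omega*T(Z_1)$. We have $T(Z_1)\ge T(Z)$, with strict inequality for $s<0$ by (H2). Hence $Z_2>Z_1$ everywhere. Let $\zeta(s)$ be a smooth positive function that equals $\mathbf 1(\mathrm{Id}-T'(0))^{-1}$ near $-\infty$ and $\mathbf 1(\mathrm{Id}-T'(z))^{-1}$ near $+\infty$. For $Z^\kappa=(Z_1-\kappa\zeta)^+$,
$$\omega*T(Z^\kappa)-(Z_1-\kappa\zeta)\ge(Z_2-Z_1)+\kappa\big[\zeta-\omega*(\zeta T'(Z_1))\big]-O(\kappa^2).$$
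The bracket tends to $\mathbf 1$ at $\pm\infty$, and $Z_2-Z_1$ is bounded away from zero on compact sets. For small $\kappa>0$, the right side is therefore bounded below by a positive constant. So $Z^\kappa\le\omega*T(Z^\kappa)$ also holds slightly below $\varepsilon_0$. Since $Z^\kappa$ vanishes near $-\infty$, iterating from a translate of it gives a nonzero solution of (6). This contradicts the definition of $\varepsilon_0$.

Finally, smoothness and $\dot Z>0$ follow from $Z=\omega*T(Z)$. ∎

Let $\mathcal C$ be the space of continuous functions $[-\infty,\infty]\to\mathbb R^{2m}$, and let $\mathcal L\varphi=\omega*(\varphi T'(Z))$. Then $\mathcal L\dot Z=\dot Z$. For the pairing $\langle\chi,\varphi\rangle=\int\chi\cdot\varphi$, the adjoint equation for $\chi=(\alpha,\beta)$ is
$$\alpha=(\omega*\beta)f'(y)^{\mathsf T},\qquad \beta=(\omega*\alpha)g'(x)^{\mathsf T}.\tag{8}$$

**Lemma 3.** *The integrable solutions of (8) are the multiples of one everywhere positive solution $\chi$. If $p\in\mathcal C$ vanishes at $\pm\infty$ and $\langle\chi,p\rangle<0$, then there are $c>0$ and a smooth $\varphi$, constant and positive near each of $\pm\infty$, such that*
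$$\varphi\ge\mathcal L\varphi+p+c\mathbf 1.\tag{9}$$

*Proof.* An integrable solution satisfies $|\chi|\le(\omega*|\chi|)T'(Z)^{\mathsf T}$. Pairing with $\dot Z>0$ shows that equality holds. So the positive and negative parts of $\chi$ are solutions too. By (H2), a nonzero nonnegative solution is positive everywhere. Every nonzero solution therefore has a strict sign, and the solution space has dimension at most one.

Suppose that no $\varphi\in\mathcal C$ satisfies $\varphi-\mathcal L\varphi-p>0$ on $[-\infty,\infty]$. Separate the affine space of these functions from the open positive cone. This gives a nonzero nonnegative finite measure $\chi$ that annihilates every $\varphi-\mathcal L\varphi$ and has $\langle\chi,p\rangle\ge0$. Its atoms at $-\infty$ and $+\infty$ are fixed vectors of $T'(0)^{\mathsf T}$ and $T'(z)^{\mathsf T}$, so they vanish by stability. Hence $\chi$ solves (8).

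To obtain existence, apply this with $p=0$. Indeed, if $\varphi>\mathcal L\varphi$, then $\varphi(\pm\infty)>0$ by stability. Let $t$ be the least real number with $\varphi+t\dot Z\ge0$. Some coordinate of this function vanishes at a finite point, contradicting $\varphi+t\dot Z>\mathcal L(\varphi+t\dot Z)\ge0$.

If $\langle\chi,p\rangle<0$, the same alternative yields a solution of (9). It is positive at $\pm\infty$ by stability, and it can be approximated uniformly by smooth functions that are constant near $\pm\infty$. ∎

### B. Perturbation of the Coupling

Write $u(s)=f(y(s))$ and $v(r)=g(x(r))$. A *kernel* is a family
$$H_e(s,r)=\Omega(s-r)+h_e(s,r),$$
where $h_e$ is smooth and compactly supported, and $H_e$ is nondecreasing in $s$ and nonincreasing in $r$. Let $H^0$ be the kernel with $h=0$. Define
$$\gamma^e(s)=\int H_e(s,r)\dot v^e(r)\,dr,\qquad b^e(s)=\int H_e(s,r)\beta^e(r)\,dr,$$
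$$J(H)=\int f(\gamma(s))\cdot\dot b(s)\,ds.$$
For $H^0$ we have $\gamma=y$, $\dot b=\omega*\beta$ and $J(H^0)=\int\beta\cdot x$.

**Lemma 4.** *If $J(H)<J(H^0)$ for some kernel, then $\varepsilon^+>\varepsilon_0$. If $J(H)>J(H^0)$ for some kernel, then $\varepsilon^-<\varepsilon_0$. In all cases, $\varepsilon^-\le\varepsilon_0\le\varepsilon^+$.*

*Proof.* Let $p=(0,p_x)$, where
$$p_x^e(r)=\int f(\gamma(s))^e\,\partial_sH_e(s,r)\,ds-x^e(r).$$
Then $p$ vanishes at $\pm\infty$, and $\langle\chi,p\rangle=J(H)-J(H^0)$. Suppose that this number is negative, and take $\varphi=(\varphi_y,\varphi_x)$ from Lemma 3. For a large constant $M$ and a small $\eta>0$, consider three classes:

* variables of weight $1-\eta$, with curve $y+\eta\varphi_y$ and kernel $H^0$;
* variables of weight $\eta$, with curve $\gamma+M\eta\mathbf 1$ and kernel $H$;
* checks of weight $1$, with curve $x+\eta\varphi_x$.

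A variable at $s$ receives the check outputs averaged with the density $-\partial_rH_e(s,r)$ of its own kernel. A check at $r$ receives the variable outputs averaged with the corresponding densities $\partial_sH_e(s,r)$ and the class weights. Uniformly in $s$ and $r$, the three classes receive
$$y+\eta(\mathcal L\varphi)_y+O(\eta^2),\qquad \gamma+O(\eta),\qquad x+\eta(\mathcal L\varphi+p)_x+O(\eta^2).$$
The middle error term does not depend on $M$. By (9), we can therefore fix $M$ and then $\eta$ so that each curve exceeds what it receives by a uniform positive margin. The curves are nondecreasing and lie in the cube. They strictly exceed the corresponding part of $z$ at $+\infty$ and lie strictly below $a\mathbf 1$ at $-\infty$. All of this persists for $\varepsilon$ near $\varepsilon_0$.

Choose points $\infty=s_0>s_1>\dots>s_K>s_{K+1}=-\infty$ such that all outputs vary by less than the margin on each interval $[s_{k+1},s_k]$, and all curves are below $a\mathbf 1$ at $s_K$. Take the values of the curves at $s_0,\dots,s_K$ as paths. For each variable class and edge type, draw $t$ uniformly from $[0,1]$, and put the $k$th V before the $l$th C exactly when $t<H_e(s_k,s_l)$. The monotonicity of the kernel makes this a word.

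For this random word, $s_{C_w(k)}$ is distributed as a sample from $-\partial_rH_e(s_k,\cdot)$, rounded up to the chosen points. Likewise, $s_{V_w(l)}$ is distributed as a rounded sample from $\partial_sH_e(\cdot,s_l)$. Let $\pi_e$ be the weight of the variable class times the law of the word. The margin absorbs the rounding, so (4) holds and the loss is zero. By Theorem 1, the system is decodable for all $\varepsilon$ near $\varepsilon_0$.

If $J(H)>J(H^0)$, apply Lemma 3 to $-p$ and use the curves $Z-\eta\varphi$ and $\gamma-M\eta\mathbf 1$. Replace negative coordinates by zero when evaluating $f,g$ and when forming the paths. Since $T'\ge0$, this preserves the first-order lower bounds on the outputs. Each class now receives more than its unclipped curve, by a uniform margin. The paths, read from $-\infty$, start at $0$ and end just below $z(\varepsilon)$. They give a schedule of loss zero for the reflected system, for all $\varepsilon$ near $\varepsilon_0$.

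For the last assertion, fix $\varepsilon$ slightly below $\varepsilon_0$. Omit the second class and take $p=(0,-q)$, where $q\ge0$ is nonzero, continuous and compactly supported. By (H1), passing from $\varepsilon_0$ to $\varepsilon$ lowers the check input by at least $\eta q$ when $\eta$ is small. The same construction then shows that the system at $\varepsilon$ is decodable. The reversed construction shows vulnerability slightly above $\varepsilon_0$, because $z(\varepsilon_0)$ lies in the basin of $z(\varepsilon)$. ∎

The first two assertions also hold with the roles of variables and checks exchanged, by the same proof.

### C. Calculation of $D$

We now prove assertion 2 of Theorem 2 and the necessity in assertion 1.

Let $W_e$ be the span of the vectors $(\dot v^e(r),\beta^e(r))$, $r\in\mathbb R$, and let $W=\bigoplus_eW_e\subset\mathbb R^m\times\mathbb R^m$. The curve $(\gamma,b)$ lies in $W$. Every $\zeta\in W$ can be written as
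$$\zeta^e=\int k_e(r)\big(\dot v^e(r),\beta^e(r)\big)\,dr$$
with smooth compactly supported $k_e$, because a linear functional that vanishes on all such integrals vanishes on $W_e$. Adding $q(s)k_e(r)$ to $H_e$ adds $q(s)\zeta$ to the curve. Since $\omega>0$, every smooth perturbation of the curve of $H^0$ within $W$, supported in a fixed bounded interval and small enough in $C^1$, comes from a kernel.

The functional $J$ is a line integral along $(\gamma,b)$. Integrating its first variation by parts shows that a critical curve satisfies
$$\big(\xi f'(\gamma)\big)\cdot\dot b=\big(\dot\gamma f'(\gamma)\big)\cdot\kappa\qquad\text{for all }(\xi,\kappa)\in W.\tag{10}$$

Suppose that $\varepsilon^+=\varepsilon_0$ or $\varepsilon^-=\varepsilon_0$. By Lemma 4, $H^0$ is an extremum of $J$, so (10) holds for $H^0$. By (8), it reads $\xi\cdot\alpha(s)=\dot u(s)\cdot\kappa$. In particular,
$$\dot v^e(r)\cdot\alpha^e(s)=\dot u^e(s)\cdot\beta^e(r)\qquad\text{for all }e,r,s.\tag{11}$$
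We have $\dot y=\omega*\dot v$ and $\dot x=\omega*\dot u$. By nondegeneracy, the vectors $\dot v^e(r)$ span their whole block, and so do the vectors $\dot u^e(s)$. Choosing values of $r$ that give a basis, we obtain from (11) a constant matrix $D_e$ with $\alpha^e=\dot u^eD_e$. Substituting back gives $\beta^e=\dot v^eD_e^{\mathsf T}$. Thus
$$\alpha=\dot uD,\qquad\beta=\dot vD^{\mathsf T}\tag{12}$$
for a unique block-diagonal $D$, which is nonzero since $\alpha>0$. Inserting (12) into (8) gives (7). This proves assertion 2.

Now suppose that $\varepsilon^-=\varepsilon^+$. By Lemma 4, $J$ is constant, so all the perturbed curves are critical. By (12), $W=\{(\xi,\xi D^{\mathsf T}):\xi\in\mathbb R^m\}$, and (10) becomes $\dot\gamma R_f(\gamma)=0$. At a given $s$, the position $\gamma(s)$ and the velocity $\dot\gamma(s)$ can be varied independently over open sets. Hence $R_f$ vanishes on an open set, and everywhere by analyticity. Exchanging variables and checks gives $R_g=0$, with the same $D$ by the uniqueness in (12). Therefore a potential function exists. ∎

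### D. Sufficiency of the Potential Function

The next lemma does not require the entries of $D$ to be nonnegative.

**Lemma 5.** *Let a continuously differentiable system have a potential and a fixed point $z$ with $z_xD\ge0$ and $z_yD^{\mathsf T}\ge0$. If couplings of arbitrarily small loss drive DE from $z$ to $0$, then $U(z)\ge0$.*

*Proof.* Consider the cones $\mathcal K_x=\{x:xD\ge0\}$ and $\mathcal K_y=\{y:yD^{\mathsf T}\ge0\}$, which are products over the edge types. Since $f'D=D^{\mathsf T}f'^{\mathsf T}$ and $f'\ge0$, the matrix $f'$ maps $\mathcal K_y$ into $\mathcal K_x$. Likewise, $g'$ maps $\mathcal K_x$ into $\mathcal K_y$. Start from $z$ and update variables and checks alternately. The decrements caused by the missing edges are, in each block, nonnegative multiples of $z$. By induction, every decrement is nonnegative and lies in the corresponding cone. Define
$$\begin{aligned}\Phi={}&\sum_i\mu_i\big(f(y_i)Dy_i^{\mathsf T}-F(y_i)\big)+\sum_j\nu_j\big(x_jDg(x_j)^{\mathsf T}-G(x_j)\big)\\&-\sum_{e,i,j}\pi_e(i,j)\,f(y_i)^eD_e\big(g(x_j)^e\big)^{\mathsf T}.\end{aligned}$$
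As $y_i$ moves along the segment to its updated value $\bar y_i$,
$$d\Phi=\mu_i\big(dy_i\,f'(y_i)D\big)\cdot(y_i-\bar y_i)\le0.$$
The same holds for check updates. Initially $\Phi=U(z)+O(\delta)$, and in the limit $\Phi=0$. Letting $\delta\to0$ proves the lemma. ∎

Suppose now that a potential exists at $\varepsilon_0$. Then $(\dot uD,\dot vD^{\mathsf T})$ is an integrable solution of (8), and it is nonzero by nondegeneracy. By Lemma 3 it is positive, after changing the sign of $D$ if necessary. Integration gives $z_xD>0$ and $z_yD^{\mathsf T}>0$, and therefore $F(z_y)>0$. Since $\Omega(s-r)+\Omega(r-s)=1$,
$$\int\dot uDy^{\mathsf T}ds+\int xD\dot v^{\mathsf T}dr=\iint\dot u(s)D\dot v(r)^{\mathsf T}ds\,dr=z_xDz_y^{\mathsf T}.$$
The left side equals $2z_xDz_y^{\mathsf T}-F(z_y)-G(z_x)$. Hence $U(z)=0$.

For small $|\eta|$, the scaled system $((1+\eta)f,g)$ has a potential $U_\eta$ with the same $D$. It also has a stable fixed point $z^\eta=z+O(\eta)$, which satisfies the sign conditions of Lemma 5. Since the gradient of $U$ vanishes at $z$,
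$$U_\eta(z^\eta)=-\eta F(z_y)+O(\eta^2).\tag{13}$$

If some $\varepsilon>\varepsilon_0$ were decodable, (H1) would make the scaled system decodable for small $\eta>0$. This contradicts (13) and Lemma 5.

Suppose that some $\varepsilon<\varepsilon_0$ were vulnerable. The iterates of $T$ from $z(\varepsilon)$ increase to a fixed point $p$, and by (H1) and (H2) they never equal $p$. If $p$ were unstable, the pairing of their difference from $p$ with its Perron vector would eventually grow. Hence $p=z$. It follows that, for small $\eta<0$, the point $z(\varepsilon)$ lies below $z^\eta$ and in its basin. Also, the scaled system dominates the system at $\varepsilon$.

Run the scaled system on the couplings that show vulnerability at $\varepsilon$, with the missing edges carrying $z^\eta$. DE started from $0$ converges to a state that is at least $z(\varepsilon)$ everywhere. By the reflected form of the argument for (3), this state is $z^\eta$. The scaled system reflected about $z^\eta$ has the same matrix $D$, and its potential at $z^\eta$ is $-U_\eta(z^\eta)<0$. This again contradicts Lemma 5.

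Thus $\varepsilon^+\le\varepsilon_0\le\varepsilon^-$. Together with Lemma 4, this completes the proof of Theorem 2. ∎

When every edge type has dimension one, the proof gives a positive diagonal $D$. This is exactly the form assumed in [3].

## V. Examples

### A. Counter Braids

The decoder of [11] passes upper and lower bounds on the flow sizes along the same edges. Let $k$ be the flow degree, and let $\rho$ be the probability that a flow exceeds the minimum size. Tracking the odd and even iterations of the DE in [11], [12] together gives a system with one edge type of dimension two,
$$f(y;\varepsilon)=\varepsilon\big(y_1^{k-1},\ \rho\,y_2^{k-1}\big),\qquad g(x)=\big(h(x_2),h(x_1)\big),\qquad h(t)=1-e^{-\Gamma t}.$$
The mean counter degree is $\varepsilon\Gamma$, where $0<\varepsilon<1$ and $\Gamma$ is a sufficiently large constant that only fixes the scale. Let $\varepsilon^{\mathrm{BP}}$ be the uncoupled threshold.

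**Proposition 1.** *For all $k\ge3$ and $0<\rho<1$, we have $\varepsilon^{\mathrm{BP}}<\varepsilon_0$ and $\varepsilon^-<\varepsilon_0<\varepsilon^+$. In particular, the Gaussian-window chain is not an optimal coupling.*

*Proof.* The map $T$ consists of four scalar maps $t_1,\dots,t_4$ along the cycle $y_1\to x_1\to y_2\to x_2\to y_1$. Assumptions (H1) and (H2) are immediate. Let $S=t_4\circ\dots\circ t_1$. Since $\log h(e^\tau)$ is strictly concave, so is $\log S(e^\tau)-\tau$, which tends to $-\infty$ at both ends. This gives (H3) on $I=(\varepsilon^{\mathrm{BP}},1)$. It also gives $S(t)\le t$ at $\varepsilon^{\mathrm{BP}}$.

For $\varepsilon=\frac12$ and large $\Gamma$, the profile $y=\frac14\mathbf 1$, $x=\frac12f(y;\frac12)$ on $[0,\infty)$ is a subsolution of (6). Hence $\varepsilon_0\le\frac12$.

Suppose that $\varepsilon_0=\varepsilon^{\mathrm{BP}}$. The first paragraph of the proof of Lemma 2 gives a profile $Z\le\omega*T(Z)$ at this parameter, increasing from $0$ to a positive fixed point. Put $S_l=t_4\circ\dots\circ t_{l+1}$, with $S_4$ the identity, and let
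$$\Psi_l=\big(e^{MS_l}-e^{My_1(\infty)/2}\big)^+,\qquad 0\le l\le4.$$
For large $M$, these functions are convex and nondecreasing on $[0,1]$. Apply Jensen's inequality at each of the four stages, and then use $S(t)\le t$. For $q=\Psi_4(y_1)$, this gives $q\le\omega^{*4}*q$. Since $q$ is bounded and monotone and the kernel is even, $\int(\omega^{*4}*q-q)=0$. So equality holds almost everywhere. This is impossible, because $q$ is nonzero and vanishes near $-\infty$. Hence $\varepsilon_0\in I$.

Gaussian convolution is injective on bounded functions. Along the front, $x_1,x_2$ are therefore proportional if and only if $y_1,y_2$ are. If $x_2=cx_1$ and $y_2=c'y_1$, then $c=\rho c'^{\,k-1}$ and $h(t)=c'h(ct)$ for small $t>0$. The first two Taylor coefficients give $c=c'=1$, contradicting $\rho<1$. So the front is nondegenerate.

Finally, $R_f$ and $R_g$ are antisymmetric $2\times2$ matrices, so (7) forces them to vanish along the front. This means
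$$d_{12}\,y_1^{k-2}=\rho\,d_{21}\,y_2^{k-2},\qquad d_{22}\,e^{-\Gamma x_1}=d_{11}\,e^{-\Gamma x_2}.$$
By nondegeneracy and $x(-\infty)=0$, neither $y_1/y_2$ nor $x_1-x_2$ is constant. Hence $D=0$, and assertion 2 of Theorem 2 applies. ∎

### B. A System for Which Lattice Couplings Fail

Call a coupling *abelian* if both position sets equal a finite subset $\Lambda$ of an abelian group, the weights are uniform, and $\pi_e(i,j)\le\omega_e(j-i)/|\Lambda|$ for some probability distributions $\omega_e$. This includes chains and lattices of any dimension, with an arbitrary window for each edge type and an arbitrary termination pattern.

Take three scalar edge types and a gain $\varepsilon>0$. Let $\psi(t)=\min\{1,(\varepsilon t-1)^+\}$ and
$$\begin{aligned}f(y)&=\big(\psi(y_3),\ \psi(y_1+y_3),\ \psi(y_1+y_2+y_3)\big),\\ g(x)&=\big(\psi(x_1+x_2+x_3),\ \psi(x_1+x_2+x_3),\ \psi(x_1+x_2)\big).\end{aligned}$$

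**Proposition 2.** *This system is decodable for every $\varepsilon>0$. For $\varepsilon>12$, every abelian coupling that decodes it has loss at least $\frac16-\frac2\varepsilon$.*

*Proof.* Use one variable class with path $(1,1,1),(1,1,0),(0,1,0),(0,0,0)$ and one check class with path $(1,1,1),(0,0,1),(0,0,0),(0,0,0)$. Give edge types $1,2,3$ the words VCCCVV, VVCCCV and CVVVCC, respectively. Then (4) holds with loss zero, and Theorem 1 applies.

Now run DE from $\mathbf 1$, with parallel updates, on an abelian coupling of loss $\delta$ that decodes. Let $\sigma_l(i)$ be the first time at which $f(y_i)_l<1$. Let $\tau_1(j)\le\tau_2(j)$ be the first times at which $g(x_j)_3<1$ and $g(x_j)_1<1$, respectively. An output drops below $1$ only when each of its inputs is below $2/\varepsilon$. Each of the following six inequalities therefore fails on a set of pairs of $\pi_e$-mass at most $2/\varepsilon$:
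$$\begin{aligned}e=1:&\quad\sigma_1(i)<\tau_1(j),&&\tau_2(j)<\sigma_2(i),\\ e=2:&\quad\sigma_2(i)<\tau_1(j),&&\tau_2(j)<\sigma_3(i),\\ e=3:&\quad\tau_1(j)<\sigma_1(i),&&\sigma_3(i)<\tau_2(j).\end{aligned}$$
Choose $i$ uniformly in $\Lambda$ and independent offsets $\xi_e\sim\omega_e$. For $l=1,2$, put $j_l=i+\xi_l$ and $i_l=j_l-\xi_3$. By commutativity, $i_1+\xi_2=i_2+\xi_1$, and we call this point $j$. The six inequalities
$$\tau_2(j)<\sigma_3(i_1)<\tau_2(j_1)<\sigma_2(i)<\tau_1(j_2)<\sigma_1(i_2)<\tau_1(j)$$
cannot all hold. In each of the six steps of the two walks from $i$ to $j$, the starting point has point masses at most $1/|\Lambda|$ and is independent of the offset. The probability that the step starts in $\Lambda$ and then leaves $\Lambda$ or violates its inequality is thus at most $\delta+2/\varepsilon$. Hence $6(\delta+2/\varepsilon)\ge1$. ∎

## VI. Conclusions

We characterized the best coupled threshold of a monotone vector system with an attracting zero fixed point by linear programming, without assuming a potential function. For analytic, irreducible, bistable systems with a nondegenerate front, we showed that the threshold is independent of the coupling exactly when the linear equations for $D$ have a nonzero solution there. When they do not, the geometry of the coupling matters, and the examples show that chains and lattices can be strictly suboptimal.

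The number of positions in our construction grows like a tower of exponentials in the length of the schedule. The results therefore give limits of performance, not practical designs. It remains open how much of the gain small couplings can achieve, and how to treat degenerate fronts in Theorem 2.
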